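# Collage Confidence Machine: Exact Prediction with an Unknown Taxonomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondrian Confidence Machine (MCM) errs independently and with exactly the prescribed probability given the types of the examples, but it must be told which taxonomy to condition on. To condition on $M$ competing binary taxonomies, it needs their common refinement, which has $2^M$ types. In this paper we construct, for any family of taxonomies, one on-line predictor that is exactly valid given the types under all of them, provided some unknown member of the family accounts for the distribution of the strangeness values.

The price of not choosing is the rank $r$ of the type indicators, at most $M+1$ in the example above. For bounded densities, the total squared distance between our first $N$ p-values and the ideal ones is $O(r\ln N)$, and for every valid predictor it is at least $r/12$ in the worst case. For two-valued strangeness and i.i.d. types the minimax value is $\frac{r}{12}\ln N+O(1)$. For non-degenerate attributes, exact validity and any fixed accuracy are attainable in polynomial time from polynomially many examples, even when no two examples agree in all their types.

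## Contents

1. Introduction
2. Profile-wise region predictors
3. Collage Confidence Machine
4. Special cases
5. Modifications
6. Conclusion

A. Appendix: Proofs

## 1 Introduction

A statement of confidence should refer to the circumstances in which the prediction is made. In Cox's example [5], a measurement is taken with one of two instruments, and the relevant probability of error is that of the instrument actually used. The Mondrian Confidence Machine of Vovk, Lindsay, Nouretdinov and Gammerman [17] meets this requirement exactly. Given a taxonomy, that is, a division of the examples into types, it compares each new example with the earlier examples of its type. Its errors are independent and have the prescribed probability given the types.

Cox's experimenter knows that it is the instrument that matters. Suppose instead that she also records the operator, the batch of reagent, the day of the week and a hundred other circumstances. She believes that one of them determines the accuracy, but does not know which. This is the reference class problem. Choosing a taxonomy by looking at the data forfeits the guarantee. Conditioning on all taxonomies, as Proposition 1 of [17] suggests, leaves every example alone in its type, and MCM then outputs random numbers.

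We call the list of an example's types under all candidate taxonomies its *profile*. Whichever candidate is the right one, we ask two things of a predictor:

- it should be *exact*: given all the profiles, its errors should be independent and have the prescribed probabilities, from the first trial on;
- it should have small *regret*: its p-values should be close to those of a predictor that knows the right taxonomy and the distribution within each type.

This paper shows that the two requirements are compatible even when no example has a reference class, and determines their price. The price is governed by the rank $r$ of the indicator vectors of the types.

- We construct an exact predictor, Collage Confidence Machine (CCM), whose regret over $N$ trials is $O(r\ln N)$ for bounded densities (Theorem 1).
- Every exact predictor has regret at least $r/12$ on i.i.d. continuous data, for every family of taxonomies and every sequence of profiles (Theorem 2). In the two-valued case with i.i.d. profiles the upper and lower bounds agree, including the constant (Corollary 2).
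- For non-degenerate attributes there is an exact predictor with polynomial running time and sample size (Theorem 3). It manufactures exactly distributed calibration data for profiles that may never have occurred.

In §5 we also give a simple method using negative weights, and a way to keep the guarantee of [17] when every candidate is wrong.

Overlapping groups are treated in [11, 10, 2] and, for risk control, in [1]. Those results need only the i.i.d. assumption, and control the error averaged over each group. They do not give validity conditional on the whole profile. Some assumption is necessary for that (cf. [3] and §4.1). The case where the strangeness does not depend on the type at all is studied in [7]. We know of no earlier regret bounds for exact prediction with an unknown taxonomy.

Several of our tools are borrowed. The binary step of CCM conditions on the sufficient statistics of a logistic model, as in Cox [6]. It is a conformal predictor for a hypergraphical model [8], and its validity is an instance of Vovk's theorem on on-line compression models [16]. Its regret is bounded by means of entropy increments, a device from the theory of random walks [12]. Treating a distribution digit by digit is familiar from tail-free priors [9], and our lower bound is an argument of Cramér–Rao type. The construction behind Theorem 3 is a Bernoulli factory in the sense of [13]; positivity of polynomials is used for such factories in [14].

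## 2 Profile-wise region predictors

The examples $z_n=(x_n,y_n)$, $n=1,2,\dots$, belong to a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. We fix a measurable function $A:\mathbf Z\to[0,1)$, which may have been trained on separate data, and call $\alpha_n:=A(z_n)$ the *strangeness* of the $n$th example.

A *taxonomy* is a measurable function $\kappa$ on $\mathbb N\times\mathbf Z$ with finitely many values, called *types*. We are given a finite or countable non-empty family $\mathcal K$ of taxonomies. The *profile* of the $n$th example is
$$t_n:=(\kappa(n,z_n))_{\kappa\in\mathcal K}.$$

A taxonomy $\kappa\in\mathcal K$ is *adequate* if there are distributions $P_k$ on $[0,1)$, one for each of its types, with the following property: given all the profiles, the $\alpha_n$ are independent and $\alpha_n$ has distribution $P^{(n)}:=P_{\kappa(n,z_n)}$. For i.i.d. examples and taxonomies that ignore $n$, this says that the rest of the profile tells us nothing about the strangeness once the type under $\kappa$ is known. Nothing is assumed about the $P_k$.

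Unless stated otherwise, we condition on the profiles and regard them as an arbitrary fixed sequence.

A *predictor* computes at trial $n$ a p-value $p_n\in[0,1]$ from $t_1,\alpha_1,\dots,t_n,\alpha_n$ and random numbers. These are independent, uniform on $[0,1]$ and independent of the data; one of them at each trial is denoted $\tau_n$. Given a significance level $\delta_t$ for each profile $t$, the predictive region consists of the labels $y$ for which $p_n>\delta_{t_n}$ when $(x_n,y)$ is substituted for $z_n$. The regions are nested in the significance levels.

A predictor is *exact* if $p_1,p_2,\dots$ are independent and uniform on $[0,1]$ for every sequence of profiles, whenever some $\kappa\in\mathcal K$ is adequate. The probability of error at trial $n$, given all profiles and all earlier errors, is then $\delta_{t_n}$. A predictor is *marginally exact* if, under the same conditions, each $p_n$ is uniform.

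The *ideal p-value* and the *regret* are
$$u_n:=P^{(n)}\bigl((\alpha_n,1)\bigr)+\tau_nP^{(n)}\bigl(\{\alpha_n\}\bigr),\qquad R_N:=\sum_{n=1}^N\mathbb E(p_n-u_n)^2 .$$
The number $|p_n-u_n|$ is the measure of the set of levels at which the actual and ideal regions disagree about $y_n$. Averaged over levels, the expected number of such disagreements in $N$ trials is at most $\sqrt{NR_N}$.

Let $V_n\subseteq\mathbb R^n$ be the linear span of the indicator vectors of the sets
$$\{i\le n:\kappa(i,z_i)=k\},$$
where $\kappa$ ranges over $\mathcal K$ and $k$ over the types of $\kappa$. The *rank* is $r_n:=\dim V_n$. The *leverage* $h_n$ is the squared length of the orthogonal projection of the last unit vector $e_n$ onto $V_n$.

Deleting the last coordinate maps $V_n$ onto $V_{n-1}$. Hence the rank grows, by one, exactly when $e_n\in V_n$, that is, when $h_n=1$. Therefore
$$\sum_{n=1}^Nh_n\ge r_N. \tag{1}$$

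## 3 Collage Confidence Machine

We start with bits. Let $(t_1,b_1),\dots,(t_n,b_n)$ be profiles paired with bits. Call a binary sequence of length $n$ *equivalent* to $b_1,\dots,b_n$ if it has the same number of ones in every type of every taxonomy. The *weight* of $(t_1,b_1),\dots,(t_n,b_n)$ is the fraction of equivalent sequences that end in 1.

For example, take two binary taxonomies, the profiles $00,01,10,11$ and the bits $1,0,0,1$. The only other equivalent sequence is $0,1,1,0$. The weight is $1/2$, although no two profiles coincide.

A weight $w$, a bit $b$ and a tie-breaker $\tau$ give the p-value
$$\psi(w,b,\tau):=\begin{cases}\tau w&\text{if }b=1,\\ w+\tau(1-w)&\text{if }b=0.\end{cases}$$

This recipe cannot be applied directly to real numbers. If all $\alpha_i$ are distinct, their multisets within the types reveal the profile of each of them, and we are back at the common refinement. CCM treats one binary digit at a time instead, using the p-value of the later digits to break ties in the current one.

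Let $I_n^j$ be the dyadic interval $[a2^{-j},(a+1)2^{-j})$ containing $\alpha_n$. Set $b_n^j:=1$ if $\alpha_n$ is in its upper half, and $b_n^j:=0$ otherwise. Let $w_n^j$ be the weight of the sequence of pairs $(t_i,b_i^j)$, where $i$ runs in increasing order over the trials $i\le n$ with $\alpha_i\in I_n^j$. Choose $J$ so large that $I_n^J$ contains no earlier value different from $\alpha_n$, and put
$$p_n^J:=\tau_n,\qquad p_n^j:=\psi\bigl(w_n^j,b_n^j,p_n^{j+1}\bigr),\quad j=J-1,\dots,0. \tag{2}$$

*Collage Confidence Machine* outputs $p_n:=p_n^0$. Increasing $J$ changes nothing, because a constant sequence is equivalent only to itself and $\psi(b,b,\tau)=\tau$.

**Theorem 1** *CCM is exact. If some taxonomy in $\mathcal K$ is adequate, the following hold for every sequence of profiles.*

*(a) If the strangeness takes only the values $0$ and $1/2$, then $R_N\le\frac{r_N}{12}\ln(6N)$.*

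*(b) If all $P_k$ have densities bounded by $\rho$, then $R_N\le12\rho\,r_N\ln(6N)$.*

*(c) If all $P_k$ are non-atomic and $r_N\ln N=o(N)$, then $R_N=o(N)$.*

Any two values can be recoded as in (a), and CCM does not need to know $\rho$.

The next theorem shows that the rank cannot be avoided. It concerns a single distribution $P$, which the predictor may even be designed for. The loss is therefore caused by the requirement of validity alone.

**Theorem 2** *Consider any marginally exact predictor and any sequence of profiles, and let the $\alpha_n$ be i.i.d. with distribution $P$.*

*(a) If $h_n=1$, then $p_n$ is independent of $\alpha_n$.*

*(b) If $P$ is non-atomic, then $\mathbb E(p_n-u_n)^2\ge h_n/12$.*

*(c) If $P$ is uniform on $\{0,1/2\}$, then $\mathbb E(p_n-u_n)^2\ge\frac{h_n}{12}\bigl(1+3h_n^{1/4}\bigr)^{-2}$.*

The *minimax regret* over a class of distributions is the infimum, over exact predictors, of the supremum of $R_N$ over adequate $\kappa\in\mathcal K$ and $P_k$ in the class. Theorems 1(b) and 2(b), together with (1), determine it up to a logarithmic factor.

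**Corollary 1** *For every $\mathcal K$, every sequence of profiles and every $\rho\ge1$, the minimax regret over densities bounded by $\rho$ lies between $r_N/12$ and $12\rho\,r_N\ln(6N)$.*

When the strangeness only records whether a measurement was wrong, as in the version of Cox's example in [17], CCM is optimal up to an additive constant.

**Corollary 2** *Let $\mathcal K$ be finite and the profiles i.i.d., and let $r$ be the almost sure limit of $r_N$. With $R_N$ averaged over the profiles, the minimax regret over distributions on $\{0,1/2\}$ is*
$$\frac r{12}\ln N+O(1),$$
*where the $O(1)$ term may depend on the distribution of the profiles.*

## 4 Special cases

### 4.1 Mondrian Confidence Machine

If $\mathcal K$ has one element, then $r_N$ is the number of types seen so far and $1/h_n$ is the number of examples of the current type. Making no assumption about how the strangeness depends on the profile amounts to taking the common refinement as the only element of $\mathcal K$. By Theorem 2(a), every exact predictor is then useless on i.i.d. strangeness values whenever a new profile occurs. Thus adequacy cannot simply be dropped.

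### 4.2 Unknown relevant attributes

For $M$ Boolean attributes, each defining a taxonomy, $r_N\le M+1$. If the attributes are independent fair bits and $N=o(2^M)$, almost all profiles are new, and MCM on the common refinement has regret of order $N$. For bounded densities, CCM has regret $O(M\ln N)$.

Several attributes may matter jointly. Let $\mathcal K$ consist of all decision trees of depth at most $d$. The indicator of a leaf is a polynomial of degree at most $d$, so $r_N\le\sum_{j\le d}\binom Mj$. The 15 Boolean attributes of the thyroid data set in [17] allow 32,768 profiles. The rank is at most 16 for $d=1$ and at most 121 for $d=2$.

### 4.3 Class-conditional or attribute-conditional inference

Suppose the strangeness is governed either by a label with $K_1$ values or by an attribute with $K_2$ values. Then $r_N\le K_1+K_2-1$, and CCM is valid given label and attribute jointly. The common refinement has $K_1K_2$ types.

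### 4.4 Unknown period

The taxonomy $n\bmod D$ is used in [17] for a slow teacher. It also describes seasonal data. Let $\mathcal K$ consist of the taxonomies $n\bmod d$ for all $d\le D$. Their common refinement has $\operatorname{lcm}(1,\dots,D)=e^{(1+o(1))D}$ types.

Over $\mathbb C$, the space $V_N$ is spanned by the sequences $(\zeta^n)$, where $\zeta$ is a root of unity of order at most $D$. There are $\Phi(D)\sim3D^2/\pi^2$ such roots, and Vandermonde's determinant gives $r_N=\min(N,\Phi(D))$. For bounded densities, regret $o(N)$ is therefore attainable when $D=o(\sqrt{N/\ln N})$, and unattainable when $D$ is of order $\sqrt N$.

### 4.5 Unknown threshold

Let the objects be distinct real numbers, and let $\mathcal K$ consist of all splits at a rational threshold. This family has VC dimension one, but $r_N=N$. By Theorem 2(a), no useful exact prediction is possible on i.i.d. strangeness values.

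## 5 Modifications

### 5.1 Exact prediction in polynomial time

The weights of CCM count solutions of integer linear systems, and we do not know how to compute them quickly in general. For non-degenerate profiles this counting can be avoided.

Let $\mathcal K=\{\kappa_1,\dots,\kappa_M\}$, where $\kappa_m$ has types $0,\dots,K_m-1$ and $K_m\ge2$. In this subsection $r:=1+\sum_m(K_m-1)$. Code a profile $t$ by the vector $a(t)\in\{0,1\}^r$ with coordinates $1$ and
$$a_{mk}(t):=\mathbf 1\{t\text{ has type }k\text{ under }\kappa_m\},\qquad k\ge1.$$
The $r$ *basic profiles* are the zero profile $o$ and the profiles $o(m,k)$ that have $k\ge1$ in position $m$ and zeros elsewhere. They need not occur in the data.

A set of trials is *$C$-rich* if, for every basic profile $s$, there are real numbers $\omega_i$, indexed by this set, such that
$$\sum_i\omega_i\,a(t_i)=a(s),\qquad\sum_i|\omega_i|\le C. \tag{3}$$
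This can be checked by linear programming. Cut the trials into consecutive *blocks*, closing each block as soon as it is $C$-rich.

**Theorem 3** *For all integers $C\ge1$ and $L\ge2$ there is an exact predictor with the following properties.*

*(a) It computes $p_n$ in time polynomial in $n,r,C,L$, where comparing a random number with a rational counts as one step.*

*(b) Suppose some taxonomy is adequate and all $P_k$ have densities bounded by $\rho$. After a number of blocks polynomial in $r,C,L$, every trial satisfies $\mathbb E|p_n-u_n|\le c\rho/L$, where $c$ is an absolute constant.*

*If the profiles are i.i.d., the smallest eigenvalue of $\mathbb E\,a(t)a(t)^\top$ is at least $\nu>0$, and $C\ge2/\sqrt\nu$, then the expected length of a block is at most $2\lceil2r^2/\nu^2\rceil$.*

Exactness holds for every sequence of profiles; richness affects only accuracy. For $M$ independent fair bits one can take $\nu=1/(2M+4)$. The exponential sample size of §4.2 is then replaced by a polynomial one, with polynomial computation.

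The predictor works in two stages. It first manufactures a pool of exactly distributed, discretized strangeness values for each basic profile. It then uses these pools at every later trial, each time leaving them with their original distribution and independent of all p-values output so far.

### 5.2 Negative weights

If marginal exactness is enough, a much simpler method works for every finite $\mathcal K$. Weighted conformal prediction [15] uses non-negative weights. Here the weights may have either sign.

A set of earlier trials *represents* trial $n$ if it carries real weights $\omega_i$ such that, for every type of every taxonomy, the total weight of its trials of that type is 1 if trial $n$ has that type, and 0 otherwise.

Suppose $k\ge1$ disjoint sets represent trial $n$, each with $\sum_i|\omega_i|\le C$. Draw one sign from each set, independently, as follows.

- With probability $|\omega_i|/C$ pick trial $i$. Record $\operatorname{sign}\omega_i$ if $\alpha_i>\alpha_n$, or if $\alpha_i=\alpha_n$ and $\tau_i<\tau_n$. Otherwise record $-\operatorname{sign}\omega_i$.
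- With the remaining probability record a fair random sign.

Let $T$ be the number of plus signs, and let $Q$ be the mixture of the binomial distributions $\operatorname{Bin}\bigl(k,\frac12+\frac{u-1/2}{C}\bigr)$ over uniform $u\in[0,1]$. With a fresh random number $\tau'$, output
$$p_n:=Q(\{0,\dots,T-1\})+\tau'Q(\{T\}).$$
For $k=0$ output $\tau_n$.

**Theorem 4** *For finite $\mathcal K$, the sets and weights can be chosen from the profiles, in time polynomial in $n$ and the total number of types, so that this predictor is marginally exact and*
$$R_N=O\bigl(r_N^2\ln^2(r_N+1)\ln(2N)\bigr)$$
*whenever some taxonomy is adequate. The constant is absolute, and there is no condition on the $P_k$ or the profiles.*

### 5.3 When no taxonomy is adequate

The distribution-free guarantee of [17] can be retained. Suppose the taxonomies ignore $n$, and choose any $\kappa_0\in\mathcal K$.

At trial $n$, put the $n$ examples in uniformly random order and run CCM on them with fresh random numbers. Let $q_i$ be the p-value received by $z_i$, and let $G$ be the set of $i\le n$ with $\kappa_0(z_i)=\kappa_0(z_n)$. Output
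$$p'_n:=\frac{\#\{i\in G:q_i<q_n\}+\tau_n\#\{i\in G:q_i=q_n\}}{\#G}.$$

**Proposition 1** *Let the examples be i.i.d. Given their types under $\kappa_0$, the $p'_n$ are independent and uniform. If some taxonomy is adequate, each $p'_n$ is also uniform given all the profiles. If, in addition, the $P_k$ have densities bounded by $\rho$, then, averaging over the profiles,*
$$\mathbb E(p'_n-u_n)^2\le\frac{25\rho\ln(6n)}{n}\,\mathbb Er_n .$$

## 6 Conclusion

Exact conditional prediction does not require choosing a reference class, or even having one. It requires the profile of the new example to be a linear combination of earlier profiles, and its cost is the rank, up to a logarithmic factor.

Three things are left open. We have not obtained the optimal regret in polynomial time: the polynomial in Theorem 3 has high degree, and Theorem 4 gives up independence. Our bounds do not decide whether regret $o(N)$ is possible when $r_N$ lies between $N/\ln N$ and $o(N)$. Finally, we have kept the function $A$ fixed, whereas MCM can retrain it at every trial.

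## A Appendix: Proofs

### A.1 Proof of Theorem 1

Entropy $H$ is measured in nats. We use two standard facts [4]:

- an integer-valued random variable with variance $v$ has entropy at most $\frac12\ln\bigl(2\pi e(v+\frac1{12})\bigr)$;
- the Kullback–Leibler divergence between Bernoulli distributions with parameters $w$ and $\theta$ is at least $2(w-\theta)^2$ (Pinsker's inequality).

**Lemma 1** *Let $b_1,\dots,b_N$ be independent bits such that $\theta_n:=\mathbb P(b_n=1)$ depends only on the type of trial $n$ under some $\kappa\in\mathcal K$. Let $\tau_1,\dots,\tau_N$ be independent, uniform and independent of the bits. Let $w_n$ be the weight of $(t_1,b_1),\dots,(t_n,b_n)$. Then the numbers $p_n:=\psi(w_n,b_n,\tau_n)$ are independent and uniform, and*
$$\sum_{n=1}^N\mathbb E(w_n-\theta_n)^2\le B:=\frac{r_N}4\ln(6N).$$

*Proof.* Let $S_n$ list the number of ones among $b_1,\dots,b_n$ in every type of every taxonomy. The probability of a binary sequence is determined by its counts in the types of $\kappa$, so equivalent sequences are equiprobable. Hence $w_n=\mathbb P(b_n=1\mid S_n)$, and $p_n$ is uniform given $S_n$.

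Suppose $(p_1,\dots,p_{n-1})$ is uniform on the cube and independent of $S_{n-1}$. It is then independent of $(S_{n-1},b_n,\tau_n)$, which determines $(S_n,p_n)$. Since $p_n$ is uniform given $S_n$, the vector $(p_1,\dots,p_n)$ is uniform and independent of $S_n$. The first claim follows by induction.

Given $b_n$, the lists $S_n$ and $S_{n-1}$ determine each other, and $S_{n-1}$ is independent of $b_n$. The mutual information between $b_n$ and $S_n$ is therefore
$$H(S_n)-H(S_n\mid b_n)=H(S_n)-H(S_{n-1}).$$
It also equals the expected divergence between the Bernoulli distributions with parameters $w_n$ and $\theta_n$. Pinsker's inequality and summation give
$$2\sum_{n\le N}\mathbb E(w_n-\theta_n)^2\le H(S_N).$$

Choose $r_N$ types whose indicator vectors form a basis of $V_N$. Their counts determine $S_N$. Each count has variance at most $N/4$, and hence entropy at most $\frac12\ln(2\pi eN/3)\le\frac12\ln(6N)$. ∎

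*Exactness.* Fix $N$, and first run (2) with the same non-random $J$ for all $n\le N$. Let $\mathcal D_j$ be the σ-algebra generated by $I_1^j,\dots,I_N^j$. We show by downward induction that $p_1^j,\dots,p_N^j$ are independent and uniform given $\mathcal D_j$. This is clear for $j=J$.

Suppose it holds for $j+1$, and condition on $\mathcal D_j$. The trials are now divided into fixed groups, one for each dyadic interval of length $2^{-j}$. The bits $b_n^j$ are independent, and $b_n^j=1$ with probability
$$\theta_n^j:=P^{(n)}(\text{upper half of }I_n^j)\big/P^{(n)}(I_n^j).$$
Within a group this depends only on the type under the adequate taxonomy. The bits are $\mathcal D_{j+1}$-measurable, so the tie-breakers $p_n^{j+1}$ are independent, uniform and independent of the bits. Lemma 1 applies to each group, and different groups use disjoint sets of bits and tie-breakers. This completes the induction.

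For every data sequence, the resulting vector $(p_1^0,\dots,p_N^0)$ equals the output of CCM once $J$ is large. Hence CCM is exact.

*Part (a).* Here $p_n=\psi(w_n^0,b_n^0,\tau_n)$ and $u_n=\psi(\theta_n^0,b_n^0,\tau_n)$. Their difference is $w_n^0-\theta_n^0$ multiplied by $\tau_n$ or by $1-\tau_n$. Both factors have second moment $1/3$ given the data, so $R_N\le B/3$.

*Parts (b) and (c).* Set $p_n^j:=\tau_n$ for all $j$ beyond the depth used in (2). Let $u_n^j$ be the ideal p-value for $P^{(n)}$ conditioned on $I_n^j$. Then $u_n^0=u_n$ and $u_n^j=\psi(\theta_n^j,b_n^j,u_n^{j+1})$.

The function $\psi$ is 1-Lipschitz in its first argument, and $\psi(\theta_n^j,b_n^j,\cdot)$ has slope $P^{(n)}(I_n^{j+1})/P^{(n)}(I_n^j)$. Thus
$$P^{(n)}(I_n^j)\,|p_n^j-u_n^j|\le P^{(n)}(I_n^j)\,|w_n^j-\theta_n^j|+P^{(n)}(I_n^{j+1})\,|p_n^{j+1}-u_n^{j+1}|.$$
Let $m_j$ be the largest mass that any $P_k$ gives to a dyadic interval of length $2^{-j}$. Iterating, we obtain for every $J$
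$$|p_n-u_n|\le\sum_{j<J}m_j|w_n^j-\theta_n^j|+m_J.$$

At depth $j$ there are at most $2^j$ groups, each of length at most $N$ and rank at most $r_N$. Lemma 1 gives $\sum_{n\le N}\mathbb E(w_n^j-\theta_n^j)^2\le2^jB$. By Minkowski's inequality,
$$\sqrt{R_N}\le\sqrt B\sum_{j<J}2^{j/2}m_j+m_J\sqrt N. \tag{4}$$

In case (b), $m_j\le\min(1,\rho2^{-j})$. Splitting the sum at $2^j=\rho$ gives two geometric series, so
$$\sum_{j\ge0}2^{j/2}m_j\le\frac{2\sqrt\rho}{1-2^{-1/2}}<\sqrt{48\rho}.$$
Letting $J\to\infty$ in (4) yields $R_N\le48\rho B$, as required.

In case (c), $m_J\to0$, because there are finitely many $P_k$ and they are non-atomic. Divide (4) by $\sqrt N$, let $N\to\infty$, and then let $J\to\infty$. ∎

### A.2 Proof of Theorem 2 and Corollary 2

Let $f$ and $g$ be bounded measurable functions with $\int f\,dP=0$. Fix a type of some $\kappa\in\mathcal K$, and let $G$ be the set of trials $i\le n$ of that type.

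For small $|\epsilon|$, give this type the distribution $(1+\epsilon f)P$ and all other types of $\kappa$ the distribution $P$. Then $\kappa$ is adequate, so
$$\mathbb E\Bigl[g(p_n)\prod_{i\in G}\bigl(1+\epsilon f(\alpha_i)\bigr)\Bigr]=\int_0^1g,$$
where $\mathbb E$ refers to i.i.d. $\alpha_i$. The coefficient of $\epsilon$ on the left must vanish. By linearity, for every $v\in V_n$,
$$\mathbb E[g(p_n)S]=0,\qquad\text{where } S:=\sum_{i\le n}v_if(\alpha_i). \tag{5}$$
If $h_n=1$, we may take $v=e_n$, which proves (a).

In general, let $v$ be the projection of $e_n$ onto $V_n$. Then $v_n=\|v\|^2=h$, where $h:=h_n$. This is positive because $V_n$ contains the constant vectors. Since $u_n$ is independent of $\alpha_i$ for $i<n$, (5) gives
$$h\,\mathbb E[g(u_n)f(\alpha_n)]=\mathbb E\bigl[(g(u_n)-g(p_n))S\bigr]. \tag{6}$$
Write $\varepsilon:=\bigl(\mathbb E(p_n-u_n)^2\bigr)^{1/2}$.

For (b), take $g(x)=x$ and $f(\alpha)=P((\alpha,1))-\frac12$. Then $\mathbb ES^2=h/12$, and the left side of (6) is also $h/12$. The Cauchy–Schwarz inequality gives $h/12\le\varepsilon\sqrt{h/12}$.

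For (c), take $f(0)=1$ and $f(1/2)=-1$, and define $g$ by $g(1/2)=0$ and $g'(x)=\min(x,1-x)$. Then
$$\mathbb E[g(u_n)f(\alpha_n)]=\int_0^1|g|=\frac1{12},\qquad\mathbb Eg'(u_n)^2=\frac1{12},\qquad\mathbb ES^2=h,\qquad\mathbb ES^4\le3h^2.$$
By symmetry, $g'(u_n)$ is independent of all the $\alpha_i$. Since $g'$ is 1-Lipschitz and $|p_n-u_n|\le1$,
$$|g(u_n)-g(p_n)|\le g'(u_n)|p_n-u_n|+\tfrac12|p_n-u_n|^{3/2}.$$
Insert this in (6). Apply the Cauchy–Schwarz inequality to the first term, and Hölder's inequality with exponents $4/3$ and $4$ to the second:
$$\frac h{12}\le\varepsilon\sqrt{\frac h{12}}+\frac{3^{1/4}}2\,\varepsilon^{3/2}\sqrt h .$$
Hence $\sqrt{h/12}\le\varepsilon(1+3\sqrt\varepsilon)$. This proves (c) if $\varepsilon^2\le h$, and otherwise (c) is trivial. ∎

In Corollary 2, the upper bound is Theorem 1(a). For the lower bound, Theorem 2(c) gives expected regret at least
$$\frac1{12}\sum_{n\le N}\bigl(\mathbb Eh_n-6\,\mathbb Eh_n^{5/4}\bigr).$$
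The diagonal entries of the projection onto $V_n$ are exchangeable and sum to $r_n$, so $\mathbb Eh_n=\mathbb Er_n/n$. There are finitely many profiles, so $r-\mathbb Er_n$ decreases exponentially.

Vectors in $V_n$ are constant on trials with the same profile. Hence $h_n\le1/\#\{i\le n:t_i=t_n\}$, and Hoeffding's inequality gives $\mathbb Eh_n^{5/4}=O(n^{-5/4})$. The displayed sum is therefore $\frac r{12}\ln N+O(1)$. ∎

### A.3 Proof of Theorem 3

Put $\gamma:=L^{-2}$, $d_n:=\lfloor L\alpha_n\rfloor$, and
$$\pi_n(l):=(1-1/L)\,\mathbf 1\{d_n=l\}+\gamma,\qquad l=0,\dots,L-1.$$
This is a probability distribution, from which we draw the *symbol* $\sigma_n$. For any profile $t$, observed or not, let $\theta_t$ be the distribution of the symbol when the strangeness has distribution $P_k$, where $k$ is the type of $t$ under the adequate taxonomy. Thus $\theta_t(l)\ge\gamma$ and $\mathbb E\pi_n=\theta_{t_n}$.

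Every function of a single coordinate of $t$ is linear in $a(t)$. Hence
$$\text{both }\theta_t(l)\text{ and }\ln\theta_t(l)\text{ are linear functions of }a(t). \tag{7}$$
The first stage uses the former property, and the second stage the latter.

**First stage.** By (3) and (7), a block gives an unbiased estimate of $\theta_s(l)$ for every basic $s$. This estimate may be negative, so it cannot serve as a sampling probability. We add a statistic that has mean zero under each candidate taxonomy and is large whenever the estimate is too small.

**Lemma 2** *There are integers $J$ and $\Lambda$, polynomial in $r,C,L$, with the following property. For each basic profile $s$ and symbol $l$, one can compute from $J$ blocks, in polynomial time, a number $F_s(l)$ that always lies in $[0,\Lambda]$ and has mean $\theta_s(l)$ whenever some taxonomy is adequate.*

*Proof.* Fix $s$ and $l$, and omit $l$ from the notation. From block $j$ compute the following quantities.

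- For each basic $s'$, let $X^j_{s'}:=\sum_i\omega_i\pi_i$, with the weights (3) for $s'$. It has mean $\theta_{s'}$, and $|X^j_{s'}|\le C$.
- Let $\Delta^j_{mk}:=X^j_{o(m,k)}-X^j_o$. It has mean $\beta_{mk}:=\theta_{o(m,k)}-\theta_o$, and $|\Delta^j_{mk}|\le2C$.
- Let $i(j,m)$ be the first trial in the block with the same type as $s$ under $\kappa_m$; it exists by (3). Let $D^j_m:=\pi_{i(j,m)}-X^j_s$, so that $|D^j_m|\le2C$.
- Let $g^j_{mk}:=a_{mk}(t_{i(j,1)})-a_{mk}(s)$. This number is non-random and at most 1 in absolute value.

Put
$$E(j,j'):=D^j_1-\sum_{m,k}g^j_{mk}\Delta^{j'}_{mk},$$
$$q(j_1,j_2,j_3,j_4):=E(j_1,j_2)\,E(j_3,j_4)+\sum_{m,k}\Delta^{j_1}_{mk}\Delta^{j_2}_{mk}D^{j_3}_mD^{j_4}_m.$$
Then $|q|\le q^*:=20C^4r^2$.

If the four indices are distinct, the four blocks are independent and $q$ has mean zero. Indeed, $\theta_t=\theta_o+\sum a_{mk}(t)\beta_{mk}$ by (7), so each $E(j,j')$ has mean zero. If $\kappa_m$ is the adequate taxonomy, $D^j_m$ has mean zero. For every other $m$, $\Delta^j_{mk}$ has mean zero.

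Let $U$ be the average of $q$ over quadruples of distinct indices in $\{1,\dots,J\}$, so that $\mathbb EU=0$. Let $\widetilde U$ be the average over all quadruples. At most a fraction $6/J$ of the quadruples have a repeated index, so $|U-\widetilde U|\le12q^*/J$. With bars denoting averages over the blocks,
$$\widetilde U=\bar E^2+\sum_{m,k}\bar\Delta_{mk}^2\bar D_m^2\ge0,\qquad\text{where }\bar E:=\bar D_1-\sum_{m,k}\bar g_{mk}\bar\Delta_{mk}.$$

Suppose $\bar X_s<\gamma/2$. Since $\pi_i\ge\gamma$ always, $\bar D_m>\gamma/2$ for every $m$. The Cauchy–Schwarz inequality gives
$$\frac{\gamma^2}4\le\bar D_1^2\le r\Bigl(\bar E^2+\sum_{m,k}\bar\Delta_{mk}^2\Bigr)\le\frac{4r}{\gamma^2}\,\widetilde U,$$
that is, $\widetilde U\ge\gamma^4/(16r)$.

Let $\lambda:=16r(C+1)/\gamma^4$. As $\bar X_s\ge-C$, we have $\bar X_s+\lambda\widetilde U\ge\gamma/2$ in all cases. Take $J:=24\lambda q^*/\gamma$ and $\Lambda:=C+\lambda q^*$. Then $F_s:=\bar X_s+\lambda U$ lies in $[0,\Lambda]$ and has mean $\theta_s$. ∎

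An *attempt* for $s$ uses $J$ new blocks. It produces the symbol $l$ with probability $F_s(l)/(L\Lambda)$, and nothing with the remaining probability. It therefore succeeds with probability $1/(L\Lambda)$, and given success its symbol has distribution exactly $\theta_s$.

Put $\eta:=1/(ML)$ and $\mu:=16rL^2/(\eta^2\gamma)$. Make $\mu L\Lambda$ attempts for each basic profile. Since $M\le r$, this uses polynomially many blocks. Until they are complete, output $p_n:=\tau_n$. The duration of this stage depends only on the profiles.

Let $N_s(l)$ be the number of symbols $l$ produced for $s$, and call the vector $N_s$ a *pool*. Given their sizes, the pools are independent and multinomial with parameters $\theta_s$. They are also independent of the p-values output so far.

**Second stage.** Condition on the sizes of the pools, which will never change. At a trial with profile $t$, write $a(t)=\sum_sc_sa(s)$ with the integers
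$$c_{o(m,k)}:=a_{mk}(t),\qquad c_o:=1-\sum_{m,k}a_{mk}(t).$$
They satisfy $|c_s|\le M$ and $\sum_s|c_s|\le2M$. By (7),
$$\theta_t(l)=\prod_s\theta_s(l)^{c_s}. \tag{8}$$

Let $\sigma$ be the current symbol and $e_l$ the unit vectors of $\mathbb Z^L$. Put $Y_s:=N_s+c_se_\sigma$ and $Y:=(Y_s)$. The configurations of symbol and pools that give the same $Y$ are $\bigl(l,(Y_s-c_se_l)_s\bigr)$ for $l=0,\dots,L-1$.

Write $\operatorname{mult}$ for the multinomial coefficient, taken to be zero if an entry is negative. The $l$th configuration has probability
$$\theta_t(l)\prod_s\Bigl[\operatorname{mult}(Y_s-c_se_l)\,\theta_s(l)^{-c_s}\prod_{l'}\theta_s(l')^{Y_s(l')}\Bigr].$$
By (8), the conditional distribution of $\sigma$ given $Y$ is
$$W(l)\propto\prod_s\operatorname{mult}(Y_s-c_se_l),$$
which involves no unknown quantity. Output
$$p_n:=\sum_{l>\sigma}W(l)+\tau_nW(\sigma).$$
When the true label is known, draw $l$ from the corresponding $W$ with a fresh random number, and replace each $N_s$ by $Y_s-c_se_l$. All these computations take polynomial time.

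The p-value is uniform and independent of $Y$. The new pools depend only on $Y$ and the fresh random number, so they are independent of $p_n$. They have the same distribution as the old pools, because $(Y,l)$ is distributed as $(Y,\sigma)$.

If the earlier p-values are independent of the old pools, they are also independent of the pair formed by $p_n$ and the new pools. By induction the predictor is exact, and the distribution of the pools never changes.

**Accuracy.** Unconditionally, $N_s(l)$ is binomial with mean $\mu\theta_s(l)\ge\mu\gamma$. By Chebyshev's inequality and the union bound, with probability at least $1-1/L$ all $rL$ counts are within relative error $\eta/4$ of their means. Also $M\le\eta\mu\gamma/4$. On this event, every number $N_s(l)+x$ with $|x|\le M$ is within a factor $e^{\pm\eta}$ of $\mu\theta_s(l)$.

For $l\ne\sigma$,
$$\frac{W(l)}{W(\sigma)}=\prod_s\frac{N_s(\sigma)!\;N_s(l)!}{(N_s(\sigma)+c_s)!\;(N_s(l)-c_s)!}.$$
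After cancellation, the factor for $s$ has $|c_s|$ such numbers in its numerator and $|c_s|$ in its denominator. It is within a factor $e^{\pm2|c_s|\eta}$ of $(\theta_s(l)/\theta_s(\sigma))^{c_s}$. By (8), the whole ratio is within a factor $e^{\pm4/L}$ of $\theta_t(l)/\theta_t(\sigma)$.

Consequently $W$ is within total variation distance $O(1/L)$ of $\theta_t$, and hence of the distribution of $d_n$. With probability at least $1-1/L$ we also have $\sigma=d_n$. When both events occur, $p_n$ and $u_n$ are both within $\rho/L+O(1/L)$ of $P^{(n)}\bigl([(d_n+1)/L,1)\bigr)$. Since $\rho\ge1$, this proves (b).

**Length of the blocks.** Take $n:=\lceil2r^2/\nu^2\rceil$ i.i.d. profiles, and let $\Sigma:=\sum_{i\le n}a(t_i)a(t_i)^\top$. The expected squared Frobenius distance of $\Sigma/n$ from its mean is at most $r^2/(4n)\le\nu^2/8$. By Markov's inequality, with probability at least $1/2$ the smallest eigenvalue of $\Sigma$ is at least $n\nu/2$.

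In that case the weights $\omega_i:=a(t_i)^\top\Sigma^{-1}a(s)$ solve the equation in (3). Since $\|a(s)\|^2\le2$,
$$\Bigl(\sum_i|\omega_i|\Bigr)^2\le n\,a(s)^\top\Sigma^{-1}a(s)\le\frac4\nu\le C^2.$$
Successive stretches of $n$ trials are thus $C$-rich independently, each with probability at least $1/2$. The expected length of a block is at most $2n$. ∎

### A.4 Proof of Theorem 4

If a set represents trial $n$ and some taxonomy is adequate, then $\sum_i\omega_iP^{(i)}=P^{(n)}$ and $\sum_i\omega_i=1$. Given $(\alpha_n,\tau_n)$, the $k$ signs are therefore independent with mean $(2u_n-1)/C$. Since $u_n$ is uniform, $T$ has distribution $Q$, and $p_n$ is uniform.

The estimate $\hat u:=\frac12+C(T/k-\frac12)$ has conditional mean $u_n$, and $\mathbb E(\hat u-u_n)^2\le C^2/(4k)$. It is almost surely a non-decreasing function of $p_n$. Among all couplings of two given distributions on the line, the monotone one minimizes the mean squared difference. As $p_n$ and $u_n$ are both uniform, $\mathbb E(\hat u-p_n)^2\le\mathbb E(\hat u-u_n)^2$. Hence
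$$\mathbb E(p_n-u_n)^2\le C^2/k. \tag{9}$$

To choose the sets, keep the past trials in *layers* $1,2,\dots$, initially empty. Put trial $n$ into the first layer in which its leverage, computed for that layer followed by trial $n$, exceeds $1/2$. Suppose this is layer $k+1$.

In each of the first $k$ layers the leverage is some $h\le1/2$. Let $v$ be the corresponding projection of the last unit vector. The difference between that unit vector and $v$ is orthogonal to all type indicators. So the weights $\omega_i:=v_i/(1-h)$ on the layer represent trial $n$, and
$$\sum_i\omega_i^2=\frac{h-h^2}{(1-h)^2}\le1.$$
Use these $k$ layers as the sets, and let $C$ be the largest of their sums $\sum_i|\omega_i|$.

Theorems 1(b) and 2(b), applied with the uniform distribution, show that the leverages of any sequence of $\ell$ profiles of rank at most $r_N$ sum to at most $144\,r_N\ln(6\ell)$. Within a layer all leverages exceed $1/2$. So every layer has at most $\ell^*=O(r_N\ln(r_N+1))$ members, and $C^2\le\ell^*$ by the Cauchy–Schwarz inequality.

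Summing (9) layer by layer gives
$$R_N\le\ell^*+(\ell^*)^2\sum_{k\le N}\frac1k,$$
which is the stated bound. ∎

### A.5 Proof of Proposition 1

Let $S_n$ consist of the multiset of $z_1,\dots,z_n$ and the sequence of their types under $\kappa_0$. Because the order fed to CCM is random, the pairs $(z_i,q_i)$, $i\in G$, are exchangeable given $S_n$. Hence $p'_n$ is uniform given $S_n$.

The conditional distribution of $p'_n$, given the data and the earlier p-values, depends only on $(S_{n-1},z_n)$, and this pair determines $S_n$. The induction in Lemma 1 shows that $(p'_1,\dots,p'_n)$ is uniform and independent of $S_n$. This is the first claim.

Suppose some taxonomy is adequate. By Theorem 1, $q_1,\dots,q_n$ are independent and uniform given the profiles and the order. Hence $p'_n$ is uniform given the profiles. Writing $m:=\#G$, and still conditioning on the profiles,
$$\mathbb E(p'_n-q_n)^2=\frac{(m-1)\,\mathbb E[q_n(1-q_n)]+\mathbb E(\tau_n-q_n)^2}{m^2}=\frac1{6m}.$$

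Now average over the profiles. By exchangeability, $\mathbb E(1/m)$ is $1/n$ times the expected number of types of $\kappa_0$ seen so far, so it is at most $\mathbb Er_n/n$. Exchangeability and Theorem 1(b) give
$$\mathbb E(q_n-u_n)^2\le12\rho\ln(6n)\,\mathbb Er_n/n.$$
The inequality $(x+y)^2\le2x^2+2y^2$ completes the proof. ∎
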